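# Private Matrix Analysis by Perturbing Rows on Arrival

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a stream of rows can be made differentially private once, as it arrives, so that any non-private sliding window algorithm can be run on the result. Independent noise on each row gives an error that grows like $\sqrt W$ in the window size $W$. We show how to avoid this loss. For regression with public features, each response can be perturbed on arrival so that the error in $A^\top y$ has, in every direction, the variance bound that a Gaussian factorization mechanism attains for a single running count. The bound is independent of the dimension and keeps the leading constant. When entire rows are private, we determine the optimal spectral error of a stream whose published rows are final, up to logarithmic factors, provided the rows are long compared with the unit of privacy. We also show that adaptively chosen inputs can increase the error in both problems by a factor $\widetilde\Omega(\sqrt W)$, already in dimension two.

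## 1 Introduction

A matrix whose rows arrive over time is often analyzed through the Gram matrix $A_W^\top A_W$ of its last $W$ rows. The Gram matrices of the suffixes of a stream form a chain in the Loewner order, and the spectral histogram of Braverman et al. [BDM+20] stores a few checkpoints of that chain. Upadhyay and Upadhyay [UU20] study this model under differential privacy. They argue that adding noise to an existing algorithm loses too much accuracy, and they relax the histogram to accommodate the noise. Their update routine still requires ordered checkpoints, and noise added to Gram matrices need not respect the order.

The order comes for free if the noise is added to the rows. The published rows then form an ordinary stream, and every later computation on them is private. However, independent noise accumulates over the window. The binary tree mechanism [DNPR10, CSS11] prevents accumulation by retracting old noise, whereas a published row cannot be retracted. This leads to our question.

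> *How accurate on every window can a private stream be, if each published row is final?*

Our contributions are as follows (see Table 1).

1. For public features and private responses, we convert every lower triangular Gaussian factorization mechanism for counting into one that perturbs each response on arrival, with the same error bound. A variant for sliding windows uses $O(d^2\log W)$ space (Section 3).

2. We apply this to regression, spectral approximation and constrained principal component analysis (PCA). For the last two, entire rows are private and we publish one row per input row (Section 4).

3. We give a second algorithm for long windows and adaptive streams (Appendix B), and matching lower bounds (Appendix C).

| Published object | Stream | Error | Reference |
|---|---|---|---|
| Responses | fixed | $\widetilde O(R/\epsilon)$ | Theorem 4 |
| Responses | adaptive | $\Omega(R\sqrt W/\epsilon)$ | Theorem 8 |
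| Arbitrary matrices | either | $\widetilde\Theta(R\sqrt d/\epsilon)$ | standard |
| Final rows | fixed | $\widetilde\Theta(R\sqrt d/\epsilon+R^2\min\{V,V^{1/3}\})$ | Theorem 2 |
| Final rows | adaptive | $\widetilde\Theta(R\sqrt d/\epsilon+R^2\min\{V^{1/2},V^{1/3}\})$ | Theorem 2 |

*Table 1. Rows have dimension $d$ and norm at most $R$, and $V=W/(\epsilon R)^2$. The first two lines give the root mean square error of $A_W^\top y$ in the worst fixed direction. The others give the spectral error of $A_W^\top A_W$ in the range of Theorem 2. Tildes hide powers of $\log W$ and $\log(1/\delta)$.*

### 1.1 Private streams under the sliding window model

The input is a stream $a_1,a_2,\ldots\in\mathbb R^d$ with $\|a_t\|\le R$. At time $T$, the matrix $A_W$ has the last $\min\{T,W\}$ of these vectors as rows.

As in [UU20], two streams are *neighbors* if they differ at one time, by a vector of norm at most $1$. The bound $R$ may be much larger than $1$; that paper assumes only polynomially bounded entries. We call two streams *convex neighbors* if $\sum_t\|a_t-a_t'\|\le1$. An algorithm is $(\epsilon,\delta)$-differentially private if its entire output sequence $M$ satisfies
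$$\Pr[M(a)\in\mathsf S]\le e^\epsilon\Pr[M(a')\in\mathsf S]+\delta$$
for all neighbors $a,a'$ and all events $\mathsf S$. Throughout, $0<\epsilon\le1$ and $0<\delta\le\epsilon/100$.

**Definition 1.** An algorithm is *append-only* if at each time $t$ it publishes a matrix $\Delta_t\succeq0$, equivalently a finite set of rows. Its estimate of $A_W^\top A_W$ is the sum of the $\Delta_t$ over the window.

An algorithm has *error $\zeta$* if, for every stream and every $W$ consecutive times, with probability at least $9/10$ all its estimates at those times are within $\zeta$ in spectral norm. In the terminology of [UU20], these are $(0,\zeta)$-spectral approximations.

By default the stream is fixed in advance and revealed online. In the *adaptive* model [JRSS23], an adversary chooses each input after seeing the earlier outputs, and both accuracy and privacy must hold against it. For privacy, the adversary submits two neighboring candidates at one time, and its two possible views must be $(\epsilon,\delta)$-indistinguishable.

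### 1.2 Our techniques

Suppose that a public feature $u_t$ arrives with a private number $y_t$, and we must publish $\widehat y_t$ at once. We want $\sum_i(\widehat y_i-y_i)u_i$ to stay small. At time $t$ we can move this error only along $u_t$, and we do not know which directions will come later.

**Theorem 1** (informal version of Theorem 3). *For any $n$ features of norm at most $1$, in any dimension, the responses can be privately perturbed on arrival so that every prefix error $\sum_{i\le t}(\widehat y_i-y_i)u_i$ is a centered Gaussian. Its standard deviation in each direction is at most $(\frac{\ln n}{\pi}+2)\sigma_0$, where $\sigma_0$ is the noise scale used to hide one number.*

We take the usual noisy measurements of the running sum. We then choose $\widehat y_t$ against the worst explanation of those measurements, penalizing each explanation by the noise it requires. This is a convex–concave game, so we may pretend that the explanation is revealed first. In that case we can copy its last coordinate and incur no new error.

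This argument bounds the error by the norm of the entire noise vector, which is polynomially large. But the rule is linear, so the inequality bounds the *operator norm* of the map from noise to error. A Gaussian vector passed through that map has small variance in every direction.

For private rows, we use a noisy copy of each row as its feature and the row itself as the response. This cancels the accumulation of the first-order error. A second-order term of size $W/\epsilon^2=R^2V$ remains, and for $V\le1$ no append-only algorithm avoids it.

**Theorem 2.** *Let $2\le d\le W\le R^2/\epsilon$, $R\ge\sqrt d/\epsilon$ and $V=W/(\epsilon R)^2$. The optimal error of an $(\epsilon,\delta)$-differentially private append-only algorithm is*
$$\widetilde\Theta\Big(\frac{R\sqrt d}{\epsilon}+R^2\min\{V,V^{1/3}\}\Big).$$
*For convex neighbors this holds without the restriction $W\le R^2/\epsilon$. In the adaptive model, the optimal error is*
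$$\widetilde\Theta\Big(\frac{R\sqrt d}{\epsilon}+R^2\min\{V^{1/2},V^{1/3}\}\Big).$$

For example, let $d$ and $\epsilon$ be constant. If $R=W$, final rows cost only logarithmic factors on fixed streams, and a factor $\sqrt W$ on adaptive ones. If $R=\sqrt W$, they cost a factor $\sqrt W$ on both.

The spectral bounds in [UU20] allow a multiplicative error and do not depend on $R$. Ours are purely additive, so the two are not directly comparable.

## 2 Notation and Preliminaries

**Linear algebra.** Vectors are columns. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. Space is counted in real numbers, and arithmetic is exact.

**Blocks and nodes.** Our sliding window algorithms cut time into *blocks* of length $n$, the least power of two with $n\ge W$. They restart with fresh noise in each block. A window meets at most two blocks.

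The dyadic subintervals of a block are its *nodes*. Put $L=\log_2n+2$. Each time lies in $L-1$ nodes, and each prefix $[t]$ of a block has a dyadic decomposition $\mathcal D(t)$ into at most $L-1$ nodes. For a failure probability $\beta$, set
$$\sigma_0=\frac{2\sqrt{\ln(1/\delta)}}{\epsilon},\qquad \kappa=L\sigma_0,\qquad \bar d=d+\ln(W/\beta).$$

**Probability distributions.** We use two standard facts.

**Lemma 1** (Gaussian mechanism and composition [BS16]). *Suppose the $i$-th statistic in a sequence is released with noise $\mathcal N(0,\sigma_i^2I)$ and may depend on earlier releases. Suppose that on two given inputs it differs by at most $c_i$ in Euclidean norm. If $\sum_i c_i^2/\sigma_i^2\le1/\sigma_0^2$, the two output distributions are $(\epsilon,\delta)$-indistinguishable.*

**Lemma 2** (see [Ver18]). *Let $G$ be an $m\times d$ standard Gaussian matrix and let $\Gamma\succeq0$. Each of the following holds with probability at least $1-2e^{-s}$:*
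$$\|G\|\le\sqrt m+\sqrt d+\sqrt{2s},$$
$$\|G^\top\Gamma G-\operatorname{Tr}(\Gamma)I\|=O\big(\|\Gamma\|_F\sqrt{d+s}+\|\Gamma\|(d+s)\big).$$

The second bound is Bernstein's inequality applied on a $1/4$-net of the sphere.

## 3 Perturbing responses on arrival

We start with a deterministic lemma. The matrix $Q_t$ describes what must be accurate at time $t$, and $C_t$ describes what has been measured. The argument is the min–max step of $H^\infty$ control (see Appendix A).

**Lemma 3** (Steering). *At each time $t$, let matrices $Q_t$ and $C_t$ with $t$ columns be revealed, and let $\gamma>0$. Assume that:*

1. *the last column of $Q_t$ is nonzero, and $\|Q_t(x,0)\|\le\|Q_{t-1}x\|$ for all $x\in\mathbb R^{t-1}$;*
2. *$C_t$ is obtained from $(C_{t-1}\;\;0)$ by appending rows;*
3. *$\|Q_tx\|<\gamma\|C_tx\|$ for all $x\ne0$.*

*Suppose we observe $w^t=C_ty_{\le t}+\xi^t$, where $\xi^t$ extends $\xi^{t-1}$. There is a rule that computes $\widehat y_t$ linearly from $w^t$ such that*
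$$Q_t(\widehat y_{\le t}-y_{\le t})=F_t\,\xi^t,\qquad \|F_t\|\le\gamma,$$
*where $F_t$ depends only on $\gamma$ and the matrices revealed so far.*

*Proof.* Given $\widehat y_{<t}$, define for $h\in\mathbb R$ and $x\in\mathbb R^t$
$$\Psi_t(h,x)=\big\|Q_t\big((\widehat y_{<t},h)-x\big)\big\|^2-\gamma^2\|w^t-C_tx\|^2 .$$
This quadratic is strictly convex in $h$ by condition 1 and strictly concave in $x$ by condition 3. Taking a Schur complement shows that its Hessian is nonsingular. It therefore has a unique stationary point $(h^*,x^*)$, which is a saddle point and is linear in $(\widehat y_{<t},w^t)$. Put $\widehat y_t=h^*$. By induction, $\widehat y_t$ is linear in $w^t$.

Let $\psi_t=\max_x\Psi_t(\widehat y_t,x)$ and $\psi_0=0$. By the saddle point property, followed by conditions 1 and 2,
$$
\begin{aligned}
\psi_t=\Psi_t(h^*,x^*)&\le\Psi_t(x_t^*,x^*)\\
&\le\|Q_{t-1}(\widehat y_{<t}-x^*_{<t})\|^2-\gamma^2\|w^{t-1}-C_{t-1}x^*_{<t}\|^2\le\psi_{t-1}.
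\end{aligned}
$$
Hence $\psi_t\le0$. Taking $x=y_{\le t}$ gives
$$\|Q_t(\widehat y_{\le t}-y_{\le t})\|\le\gamma\|\xi^t\|$$
for all $y$ and $\xi^t$. The vector on the left is linear in $(y_{\le t},\xi^t)$ and vanishes when $\xi^t=0$. It is therefore a linear function of $\xi^t$ alone, of norm at most $\gamma$. ∎

For the rest of this section, the features $u_t\in\mathbb R^d$ are public and $\|u_t\|\le1$. Neighboring inputs have the same features and neighboring response streams.

Let $E$ be the $n\times n$ lower triangular all-ones matrix, for any $n$. Consider a factorization $E=BC$ into lower triangular matrices, where the columns of $C$ have norm at most $1$. It gives the counting mechanism $B(Cy+\sigma_0g)$, with $g$ standard Gaussian. The largest standard deviation of this mechanism is $\sigma_0$ times the largest row norm of $B$.

**Theorem 3** (No loss against counting). *Let $\gamma$ exceed the largest row norm of $B$. For any nonzero features $u_1,\dots,u_n$, revealed online, there is an $(\epsilon,\delta)$-differentially private algorithm that publishes $\widehat y_t$ at time $t$ with the following guarantee. Every $\sum_{i\le t}(\widehat y_i-y_i)u_i$ is a centered Gaussian with covariance at most $\gamma^2\sigma_0^2I$. One can take $\gamma=\frac{\ln n}{\pi}+2$.*

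*Proof.* Let $m_j(x)=\sum_{i\le j}C_{ji}x_iu_i$. At time $j$, measure $m_j(y)$ with noise $\mathcal N(0,\sigma_0^2I)$. A unit change in $y_i$ changes this statistic by at most $|C_{ji}|$, so Lemma 1 gives privacy.

Put $Q_tx=\sum_{i\le t}x_iu_i$ and $C_tx=(m_1(x),\dots,m_t(x))$. Conditions 1 and 2 of Lemma 3 are immediate. The map $C_t$ is injective because $C$ has nonzero diagonal and $u_i\neq0$. Since $Q_tx=\sum_{j\le t}B_{tj}m_j(x)$, Cauchy–Schwarz gives condition 3. The error is $F_t\xi^t$, whose covariance is $\sigma_0^2F_tF_t^\top\preceq\gamma^2\sigma_0^2I$.

For the last claim, take both factors proportional to the Toeplitz square root of $E$ [FHU23]. Its entries are $f_j=\binom{2j}{j}4^{-j}$, and $f_j^2\le1/(\pi j)$ for $j\ge1$. After normalizing $C$, the largest row norm of $B$ is $\sum_{j<n}f_j^2<\frac{\ln n}{\pi}+2$. ∎

When all features equal $1$, the problem is continual counting. For that problem the mean squared error of the square root mechanism is asymptotically optimal [HUU23].

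To work in small space, we replace the square root by a binary tree. For an interval $v$, write $s_v(x)=\sum_{i\in v}x_iu_i$.

**Algorithm 1: Steer.** At time $t$ of a block:

1. Let $\widetilde y_t$ be $y_t$ plus noise. For each node $v$ ending at $t$, let $w_v$ be $s_v(y)$ plus noise. All noise coordinates are independent $\mathcal N(0,L\sigma_0^2)$.
2. Publish the value $\widehat y_t$ that minimizes
$$\max_{x\in\mathbb R^t}\Big\{\|\widehat y_{\le t}-x\|^2+\|s_{[t]}(\widehat y_{\le t}-x)\|^2-L\|\widetilde y_{\le t}-x\|^2-L\sum_{v\subseteq[t]}\|w_v-s_v(x)\|^2\Big\}.$$

For responses in $\mathbb R^p$, run this independently on each coordinate.

**Theorem 4** (Perturbation on arrival under sliding window).

1. *Steer is $(\epsilon,\delta)$-differentially private, also for convex neighbors.*
2. *Let $U$ and $Z$ have rows $u_t$ and $\widehat y_t-y_t$ over a window. The columns of $Z$ are independent $\mathcal N(0,\Gamma)$, where $\Gamma$ depends only on the features and*
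$$\Gamma\preceq\kappa^2I,\qquad U^\top\Gamma U\preceq5\kappa^2I .$$
3. *Steer stores $O(d(d+p)\log W)$ numbers between updates, and its update time is $\operatorname{poly}(d,p,\log W)$.*

*Proof.* **Privacy.** The measurements form $L$ families: the $\widetilde y_t$, and one family for each level of the tree. Within a family they involve disjoint times. If $\sum_t\|y_t-y_t'\|\le1$, the squared changes in each family sum to at most $1$, so Lemma 1 applies. Step 2 is post-processing.

**Accuracy.** Step 2 is the rule of Lemma 3 with $\gamma^2=L$ and
$$Q_tx=\big(x,\,s_{[t]}(x)\big),\qquad C_tx=\big(x,\,(s_v(x))_{v\subseteq[t]}\big),$$
where measurements are listed in order of arrival. Condition 3 holds because, for $x\ne0$,
$$\|Q_tx\|^2\le\|x\|^2+(L-1)\sum_{v\in\mathcal D(t)}\|s_v(x)\|^2<L\|C_tx\|^2 .$$
Thus, for one column $z$, the vector $(z_{\le t},s_{[t]}(z))$ is a centered Gaussian with covariance at most $L\cdot L\sigma_0^2I=\kappa^2I$.

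Different blocks are independent, which gives $\Gamma\preceq\kappa^2I$. A window is a difference of two prefixes of one block, possibly followed by a prefix of the next. The variance of $U^\top z$ in any direction is therefore at most $(2\kappa)^2+\kappa^2$.

**Space.** For a completed node $v$, collect the terms of the objective that belong to $v$, with their sign reversed:
$$q_v(x)=\sum_{i\in v}\big[L(\widetilde y_i-x_i)^2-(\widehat y_i-x_i)^2\big]+L\sum_{v'\subseteq v}\|w_{v'}-s_{v'}(x)\|^2 .$$
This is strictly convex in $(x_i)_{i\in v}$. All other terms, at all later times, depend on those variables only through $s_v(x)$. We may therefore replace $q_v$ by
$$\phi_v(s)=\min\{q_v(x):s_v(x)=s\},$$
which is a quadratic on a subspace of $\mathbb R^d$.

We store $\phi_v$ and $s_v(y)$ for $v\in\mathcal D(t)$, together with $s_{[t]}(\widehat y)$. The next saddle point is then the solution of a linear system in $O(dL)$ variables. The function $\phi$ of a parent is computed from those of its children by a quadratic minimization. Finally, the subspaces and quadratic parts depend only on the features, so the $p$ coordinates share them. ∎

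## 4 Applications

### 4.1 Regression with public features

Let the rows $a_t$ be public, and run Steer with $u_t=a_t/R$. Let $Y$ and $\widehat Y$ hold the true and published responses in the window. The analyst simply fits a model to $\widehat Y$.

**Theorem 5.**

1. *Let $\widehat X$ minimize $\|A_WX-\widehat Y\|_F$, and let $\varsigma_i$ be the nonzero singular values of $A_W$. Then*
$$\mathbb E\|A_W\widehat X-Y\|_F^2\le\min_X\|A_WX-Y\|_F^2+p\kappa^2\sum_i\min\{1,\,5R^2/\varsigma_i^2\}.$$
2. *Let $p=1$, let $f$ be continuous, and let $\ell(\theta;y)=\sum_t[f(\langle\theta,a_t\rangle)-y_t\langle\theta,a_t\rangle]$, summed over the window. If $\widehat\theta$ minimizes $\ell(\cdot\,;\widehat y)$ over a compact set $\Theta$, then for a standard Gaussian $g$,*
$$\mathbb E\,\ell(\widehat\theta;y)\le\min_{\theta\in\Theta}\ell(\theta;y)+\sqrt5\,\kappa R\;\mathbb E\max_{\theta\in\Theta}\langle\theta,g\rangle .$$

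*Proof.* In part 1 the excess loss is $\sum_i\|l_i^\top Z\|^2$, where the $l_i$ are the left singular vectors of $A_W$. Each $l_i$ is a unit vector and equals $RUr_i/\varsigma_i$ for a unit vector $r_i$. Theorem 4 therefore gives $l_i^\top\Gamma l_i\le\kappa^2\min\{1,5R^2/\varsigma_i^2\}$.

In part 2, put $e=A_W^\top(\widehat y-y)$, so that $\ell(\theta;\widehat y)=\ell(\theta;y)-\langle\theta,e\rangle$. If $\theta^*$ is a true minimizer, the excess loss is at most $\langle\widehat\theta-\theta^*,e\rangle$, and $\mathbb E\langle\theta^*,e\rangle=0$. By Theorem 4, $\sqrt5\kappa Rg$ is distributed as $e$ plus an independent centered Gaussian. Jensen's inequality finishes the proof. ∎

If the window has rank $d$ and $\varsigma_i^2=\Omega(WR^2/d)$, the excess in part 1 is $O(p\kappa^2d^2/W)$. Independent noise gives $pd\sigma_0^2$, which does not decay with $W$. Part 2 includes logistic regression. Over the unit $\ell_1$ ball its bound is $O(\kappa R\sqrt{\log d})$.

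### 4.2 Spectral approximation

Now the rows themselves are private.

**Algorithm 2: Perturb-Rows.** Put $R'=R+\sqrt2\sigma_0\big(\sqrt d+\sqrt{2\ln(4W/\beta)}\big)$. At time $t$:

1. Draw a standard Gaussian $g_t$. Let $\widetilde a_t$ be the projection of $a_t+\sqrt2\sigma_0g_t$ onto the ball of radius $R'$.
2. Give the feature $\widetilde a_t/R'$ and the response $a_t$ to Steer, with its noise multiplied by $\sqrt2$. Publish the output $\widehat a_t$.

**Theorem 6.** *Perturb-Rows is $(\epsilon,\delta)$-differentially private, also for convex neighbors, and stores $O(d^2\log W)$ numbers. For each window, with probability at least $1-\beta$,*
$$\big\|\widehat A_W^\top\widehat A_W-A_W^\top A_W-\nu I\big\|\le\alpha:=O\Big(\kappa R\sqrt{\bar d}+\kappa^2\big(\sqrt{W\bar d}+\bar d\big)\Big)$$
*for some $0\le\nu\le2\kappa^2W$. In particular, for $d\le W$ its error is $\widetilde O(R\sqrt d/\epsilon+W/\epsilon^2)$.*

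*Proof.* Each step contributes at most $1/(2\sigma_0^2)$ to the sum in Lemma 1. The space bound follows from Theorem 4.

Let $G$ have rows $g_t$ over the window. With probability at least $1-\beta/2$, no row of the window is changed by the projection, and $\|G\|=O(\sqrt W+\sqrt{\bar d})$. Condition on all the $g_t$, and assume this event. The features are now fixed.

By Theorem 4, $Z=\widehat A_W-A_W$ is distributed as $\Gamma^{1/2}G'$ for a standard Gaussian matrix $G'$, where
$$\|\Gamma\|\le2\kappa^2,\qquad\|\Gamma^{1/2}\widetilde A_W\|\le\sqrt{10}\,\kappa R'.$$
Since $A_W=\widetilde A_W-\sqrt2\sigma_0G$, it follows that
$$\|\Gamma^{1/2}A_W\|=O\big(\kappa R+\kappa^2(\sqrt W+\sqrt{\bar d})\big).$$

The error in the Gram matrix is $A_W^\top Z+Z^\top A_W+Z^\top Z$. The matrix $\Gamma^{1/2}A_W$ has rank at most $d$. Rotation invariance and Lemma 2 therefore give
$$\|A_W^\top Z\|=O(\sqrt{\bar d})\,\|\Gamma^{1/2}A_W\|.$$
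With $\nu=\operatorname{Tr}\Gamma$, Lemma 2 also gives $\|Z^\top Z-\nu I\|=O(\kappa^2(\sqrt{W\bar d}+\bar d))$. Both bounds hold with probability at least $1-\beta/2$. For the final claim, take $\beta=1/(10W)$. ∎

The suffix Gram matrices of the published stream are exactly ordered. The unmodified spectral histogram, or any other non-private sliding window algorithm, can be run on this stream and queried at every time with no further privacy cost.

### 4.3 Constrained principal component analysis

The shift $\nu I$ does not affect principal components.

**Corollary 1.** *Let $\Pi$ be any closed set of rank-$k$ orthogonal projections, and let $\widehat P$ minimize $\|\widehat A_W(I-P)\|_F$ over $\Pi$. With probability at least $1-\beta$,*
$$\|A_W(I-\widehat P)\|_F^2\le\min_{P\in\Pi}\|A_W(I-P)\|_F^2+2k\alpha .$$

*Proof.* By Theorem 6, every $P\in\Pi$ satisfies $\big|\|\widehat A_WP\|_F^2-\|A_WP\|_F^2-k\nu\big|\le k\alpha$. Apply this to $\widehat P$ and to a true minimizer. ∎

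This covers sparse and non-negative PCA. For $d\le W\le\epsilon^2R^2$ the excess is $\widetilde O(kR\sqrt d/\epsilon)$. Up to logarithms, that is the worst-case bound for adding Gaussian noise to the Gram matrix of a single window [DTTZ14].

## 5 The big picture and open questions

On a fixed stream, confining each update to a known line costs nothing in the variance bound (Theorem 3). Confining it to the positive semidefinite cone has a second-order cost, which Theorem 2 determines. On an adaptive stream, even the linear constraint is expensive.

Theorem 2 is tight only up to logarithmic factors, and for ordinary neighbors it makes no claim when $W>R^2/\epsilon$. We also leave two questions. First, can an append-only stream with multiplicative error $\eta$ have additive error $\widetilde O(d/(\eta\epsilon^2))$ on every window, for polynomially bounded rows? Second, Steer publishes real numbers even when the responses are bits. What error is possible if it must publish bits?

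## A Related Work

**Private responses.** Responses can be randomized one at a time [GKK+23], or given correlated noise shaped by a design known in advance [NTZ13, SAZL18]. Continual counting mechanisms [DNPR10, CSS11, FHU23, HUU23] estimate $A^\top y$ online, but their increments are not multiples of the arriving feature. Online factorization [NTU26] answers arriving queries on a fixed dataset. We know of no earlier method that perturbs each response on arrival and keeps the error in $A^\top y$ polylogarithmic for arbitrary features.

**Synthetic streams.** Scalar counts can be made consistent at little cost [CSS11]. Bun et al. [BGNZ24] maintain synthetic longitudinal records for particular counting queries. He, Vershynin and Zhu [HVZ24] allow the synthetic dataset to be replaced at each time.

**Adaptivity.** Bun, Gaboardi and Wagaman [BGW26] separate fixed from adaptive streams using a high-dimensional problem and a reconstruction attack. Our separation holds for matrix sums in dimension two, and requires accuracy as well as privacy on adaptive inputs. It parallels the gap in online vector balancing between oblivious [ALS21] and adaptive [Spe77] adversaries. Theorem 8 uses the orthogonal adversary from that subject.

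**Sources of the techniques.** The penalized worst-case estimate in Lemma 3 is standard in $H^\infty$ control [BB95]. The lemma can also be viewed as repeated use of Parrott's completion theorem [Par78], as in proofs of Arveson's distance formula [Arv75]. Our contribution is its application to privacy noise and the resulting small-space algorithm.

The exponent $1/3$ occurs in Rote's pursuit game with imprecise observations [Rot03]. The $2\times2$ positive semidefinite cone is circular, so an append-only algorithm resembles his pursuer. Theorem 9(2) obtains a bound of this kind from privacy alone, on a stream fixed in advance. The release in Algorithm 3 is a regularized Nyström approximation.

## B Extension to long windows and adaptive streams

For long windows it pays to hold rows back and publish a direction only when it has become heavy. Put $S_v=\sum_{t\in v}a_ta_t^\top$ and $\sigma=2R\sqrt{2L}\,\sigma_0$. For a sufficiently large constant $c$, let
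$$\tau=c\Big(\sigma\sqrt{L\bar d}+\min\big\{\sigma L\sqrt n,\ (\sigma^2L^2nR^2)^{1/3}\big\}\Big).$$

**Algorithm 3: Release-Heavy.** At time $t$, process the nodes $v$ ending at $t$, from smallest to largest:

1. Let $K_v=S_v-\sum_{u\subsetneq v}B_u$.
2. Form $K_v'=K_v+Z_v'$ and $K_v''=K_v+Z_v''$. The two noise matrices are independent copies of $\sigma(G+G^\top)/2$, with $G$ standard Gaussian.
3. Let $P_v$ project onto the eigenvectors of $K_v'$ with eigenvalue above $\tau$.
4. Publish $B_v=K_v''P_v(K_v'+\tau I)^{-1}P_vK_v''\succeq0$, taking the inverse on the range of $P_v$.

The output $\Delta_t$ is the sum of these $B_v$.

**Theorem 7.** *Release-Heavy is $(\epsilon,\delta)$-differentially private, both for convex neighbors and in the adaptive model. It stores $O(d^2\log W)$ numbers. On fixed or adaptive streams, its error is*
$$\widetilde O\big(R\sqrt d/\epsilon+R^2\min\{V^{1/2},V^{1/3}\}\big).$$

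*Proof.* **Privacy and space.** The output is a function of the matrices $S_v+Z_v'$ and $S_v+Z_v''$, which form two Gaussian binary tree mechanisms. Since $\|aa^\top-a'a'^\top\|_F\le2R\|a-a'\|$, Lemma 1 applies. The same calibration is private under adaptive inputs [JRSS23].

Put $N_v=K_v-B_v$. For an internal node, $K_v$ is the sum of the matrices $N$ of its children. Thus it suffices to store $N_v$ for $v\in\mathcal D(t)$. Their sum is, up to sign, the error on the prefix $[t]$.

**The noise.** Let $k_v$ be the rank of $P_v$, and let $r=\sum_vk_v$ over one block. Fix a unit vector $x$. Conditionally on everything before $Z_v''$ is drawn, $P_vZ_v''x$ is a centered Gaussian with covariance at most $\sigma^2P_v$. Hence
$$\mathbb E\prod_v2^{-k_v/2}\exp\big(\|P_vZ_v''x\|^2/(4\sigma^2)\big)\le1,$$
even on an adaptive stream. Apply Markov's inequality on a $1/4$-net of the sphere, and Lemma 2 to each noise matrix. With probability at least $1-\beta$,
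$$\Big\|\sum_vZ_v''P_vZ_v''\Big\|=O\big(\sigma^2(r+\bar d)\big),\qquad\|Z_v'\|,\|Z_v''\|\le\tau/4\ \text{ for all }v.$$

Assume this event. Since $K_v'\preceq S_v+\frac\tau4I$, the matrix $S_v$ has at least $k_v$ eigenvalues above $\tau/2$. So $k_v\le|v|\min\{1,2R^2/\tau\}$, and $r\le Ln\min\{1,2R^2/\tau\}$. The choice of $\tau$ now gives
$$\frac{2e}{\tau}\Big\|\sum_vZ_v''P_vZ_v''\Big\|\le\frac{\tau}{4(L+1)}.\tag{1}$$

**Upper bound on $N_v$.** We have $x^\top B_vx=\max_q\{2q^\top K_v''x-q^\top(K_v'+\tau I)q\}$, where $q$ ranges over the range of $P_v$. Therefore
$$x^\top N_vx=\min_q\Big\{(x-q)^\top K_v(x-q)+\tau\|q\|^2+q^\top Z_v'q-2q^\top Z_v''x\Big\}.\tag{2}$$
Take $q=P_vx$. The first term is at most $\frac54\tau\|x-q\|^2$. The next two sum to at most $\frac54\tau\|q\|^2$, and the last is at most $\frac12\tau\|x\|^2$. Thus $N_v\preceq2\tau I$.

**Lower bound on $N_v$.** Define recursively
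$$H_v=(1+1/L)H+\tfrac2\tau Z_v''P_vZ_v'',$$
where $H$ is the sum of the matrices $H_{v'}$ of the children of $v$, and $H=0$ at a leaf. Unrolling the recursion and using (1) shows that $\|H\|$ and $\|H_v\|$ are at most $\tau/(4(L+1))$.

We claim that $N_v\succeq-H_v$. By induction $K_v\succeq-H$, so
$$(x-q)^\top K_v(x-q)\ge-(1+1/L)\,x^\top Hx-(1+L)\|H\|\|q\|^2 .$$
The expression minimized in (2) is then at least
$$-(1+1/L)\,x^\top Hx+\tfrac\tau2\|q\|^2-2q^\top P_vZ_v''x\ \ge\ -x^\top H_vx ,$$
which proves the claim.

Hence $\|N_v\|\le2\tau$. Each prefix has error at most $2L\tau$, and each window at most $6L\tau$. The windows at $W$ consecutive times meet at most three blocks, so $\beta=1/30$ suffices. ∎

## C Lower Bounds

Put $k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$.

**Lemma 4.** *Suppose two streams are joined by at most $k$ steps between neighbors, and one of the two is chosen uniformly. Any guess of the choice from an $(\epsilon,\delta)$-differentially private output is wrong with probability at least $1/4$. In the adaptive model, the same holds for two candidates for the current input at distance at most $k$.*

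*Proof.* Chain the privacy inequality along the $k$ steps. In the adaptive case, use equally spaced points between the candidates and stop after the current output. The two error probabilities then satisfy $1-p_0\le ep_1+0.03$ and $1-p_1\le ep_0+0.03$. Their average is at least $0.97/(1+e)>1/4$. ∎

An algorithm with error $\zeta$ fails during the first $W$ steps with probability at most $1/10$. So, for each such guess,
$$\Pr[\text{the guess is wrong and the first $W$ estimates are accurate}]\ge1/8.\tag{3}$$

**Theorem 8** (Adaptive features). *Suppose an algorithm publishes responses on arrival and is $(\epsilon,\delta)$-differentially private in the adaptive model. An adversary using unit features in $\mathbb R^2$ can force*
$$\mathbb E\Big\|\sum_{t\le W}(\widehat y_t-y_t)u_t\Big\|^2\ge\frac{W}{64\epsilon^2}.$$

*Proof.* Choose $u_t$ orthogonal to the current error, and $y_t=\pm k/2$ uniformly. The squared norm of the error increases by $(\widehat y_t-y_t)^2$. By Lemma 4, the sign of $\widehat y_t$ is a wrong guess with probability at least $1/4$. In that case the increase is at least $k^2/4$. ∎

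Independent noise has mean squared error $W\sigma_0^2$. It is therefore optimal on adaptive features, up to a factor $O(\log(1/\delta))$.

**Theorem 9.** *Let $2\le d\le W$ and $R\ge\sqrt d/\epsilon$. Suppose an $(\epsilon,\delta)$-differentially private algorithm has error $\zeta$.*

1. *Always, $\zeta=\Omega(R\sqrt d/\epsilon)$.*
2. *Suppose the algorithm is append-only. If $W\le R^2/\epsilon$, or if it is private for convex neighbors, then $\zeta=\Omega(R^2\min\{V,V^{1/3}\})$.*
3. *If it is append-only in the adaptive model, then $\zeta=\Omega(R^2\min\{V^{1/2},1\})$.*

*Proof.* We use only the first $W$ steps, during which the window is the entire stream.

**Part 1.** This is the usual reconstruction argument [DN03]. Let $b=\lfloor d/2\rfloor$, draw uniform signs $s_{ij}$ for $i,j\le b$, and stream
$$a_i=\tfrac R2e_i+\tfrac k2\sum_{j\le b}s_{ij}e_{b+j}\qquad(i\le b),$$
followed by zeros. Entry $(i,b+j)$ of the Gram matrix is $Rks_{ij}/4$. Guess $s_{ij}$ by the sign of the estimated entry.

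Flipping one sign moves one row by $k$. By (3), some accurate outcome has at least $b^2/8$ wrong guesses. The squared Frobenius error on this $b\times b$ block is then at least $b^2R^2k^2/128$. It is also at most $b\zeta^2$, which proves the claim.

For the remaining parts, restricting to two coordinates lets us assume $d=2$.

**Part 2.** Put
$$m=\max\{1,\lfloor V^{1/3}\rfloor\},\qquad J=\lfloor W/m\rfloor,\qquad\sin\theta=\frac{k}{4mR}\le\frac14 .$$
Since $V\le W$, we have $J\ge W/(2m)$. The stream has $J$ phases. Phase $j$ consists of $m$ copies of $Ru_j$, where the unit vector $u_j$ is $u_{j-1}$ rotated by an independent, uniformly signed angle $\pm\theta$.

The two choices for a phase differ by $k/(2m)$ in each of $m$ rows. They are joined by at most $k$ steps between convex neighbors. If $W\le R^2/\epsilon$, then $m\le k$, and they are also joined by $m\lceil k/(2m)\rceil\le k$ steps between ordinary neighbors. So Lemma 4 applies to the outputs up to the end of phase $j$, given the earlier signs.

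Let $E_j$ be the estimate minus the true Gram matrix after phase $j$. Let $B_j\succeq0$ be the total published during that phase, and let $x_j$ be a unit vector orthogonal to $u_j$. Then
$$x_j^\top E_jx_j=x_j^\top E_{j-1}x_j+x_j^\top B_jx_j .\tag{4}$$
For any symmetric $X$, the average of $x_j^\top Xx_j$ over the two rotations is
$$\cos^2\theta\;x_{j-1}^\top Xx_{j-1}+\sin^2\theta\;u_{j-1}^\top Xu_{j-1}.\tag{5}$$
Let $\mathcal G_j$ be the event that $\|E_i\|\le\zeta$ for all $i\le j$, and put $\Phi_j=\mathbb E[\mathbf 1_{\mathcal G_j}\,x_j^\top E_jx_j]$. We bound the two terms of (4) in turn.

The $j$-th sign is independent of everything before phase $j$. So (5) gives
$$\mathbb E[\mathbf 1_{\mathcal G_j}\,x_j^\top E_{j-1}x_j]\ge\Phi_{j-1}-2\zeta\sin^2\theta-\zeta\Pr[\mathcal G_{j-1}\setminus\mathcal G_j].$$

Next, guess the rotation for which $x_j^\top B_jx_j$ would be smaller. If this guess is wrong, the true value is at least the average (5), and hence at least $\sin^2\theta\operatorname{Tr}B_j$. On $\mathcal G_j$ we have $\operatorname{Tr}B_j\ge mR^2-4\zeta$. If $\zeta\le mR^2/40$, then (3) and $B_j\succeq0$ give
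$$\mathbb E[\mathbf 1_{\mathcal G_j}\,x_j^\top B_jx_j]\ge\tfrac9{80}\,mR^2\sin^2\theta .$$

Sum over $j$, using $\Phi_0=0$ and $\Phi_J\le\zeta$. We obtain $2\zeta\ge JmR^2\sin^2\theta/16$. Thus in every case
$$\zeta\ge\min\Big\{\frac{mR^2}{40},\ \frac{Wk^2}{1024\,m^2}\Big\}=\Omega\big(R^2\min\{m,V/m^2\}\big),$$
which is the claimed bound.

**Part 3.** Let $E_t$ be the estimate minus the true Gram matrix at time $t$, and let $\lambda_t$ be its largest eigenvalue. At time $t$, the adversary takes orthonormal eigenvectors $x,u$ of $E_{t-1}$, with $x$ belonging to $\lambda_{t-1}$. It submits $a_t=\frac R2u+s\frac k2x$ for a uniform sign $s$. Then
$$x^\top E_tx\ge\lambda_{t-1}-k^2/4,\qquad u^\top E_tx=u^\top\Delta_tx-sRk/4 .$$
Guess $s$ by the sign of $u^\top\Delta_tx$. A wrong guess implies $|u^\top E_tx|\ge Rk/4$.

The characteristic equation of $E_t$ gives
$$(\lambda_t-x^\top E_tx)(\lambda_t-u^\top E_tu)=(u^\top E_tx)^2 .$$
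Both factors are non-negative, and on an accurate outcome the second is at most $2\zeta$. Hence
$$\lambda_t\ge\lambda_{t-1}-\frac{k^2}4+\frac{(u^\top E_tx)^2}{2\zeta}.$$
By (3), some accurate outcome has at least $W/8$ wrong guesses. Summing over $t$ on that outcome gives
$$\zeta\ge-\frac{Wk^2}{4}+\frac{Wk^2R^2}{256\,\zeta}.$$
So either $\zeta\ge R^2/128$ or $\zeta^2\ge Wk^2R^2/512$. ∎

*Proof of Theorem 2.* On fixed streams, the upper bound is Theorem 6 for $V\le1$ and Theorem 7 for $V>1$. The lower bound is given by parts 1 and 2 of Theorem 9. All of these apply to convex neighbors for every $W\ge d$.

On adaptive streams, the upper bound is Theorem 7. The lower bound follows from part 1 of Theorem 9, together with part 3 for $V\le1$ and part 2 for $V>1$. ∎
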